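# Computational Complexity of Competitive Diffusion on Interval Graphs: Unit, Positive and Signed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the competitive diffusion game, each of $k$ players seeds one vertex of a vertex-weighted graph and earns the weight of the vertices that its opinion takes over. Ito et al. showed that the existence of a pure Nash equilibrium can be decided in pseudo-polynomial time on forests of paths, and in polynomial time on cochain and threshold graphs, for arbitrary integer weights. All of these are interval graphs. We determine how far such algorithms extend to interval graphs with $n$ vertices, where $k$ is part of the input. We first prove that, for weights in $\{1,\dots,C\}$, the problem is W[$t$]-hard for every $t$ when parameterized by $C$, and has no $f(C)\,n^{o(C)}$-time algorithm unless the Exponential Time Hypothesis fails. We also prove that it is NP-complete when every weight is $+1$ or $-1$. We then match the first bound by an $n^{O(C)}$-time algorithm for weights in $\{0,\dots,C\}$. In particular, the problem is solvable in polynomial time on unweighted interval graphs.

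## 1 Introduction

Rival firms often advertise through the same social network, and each must decide where its campaign should start. Alon et al. [1] modeled this situation by the *competitive diffusion game*. Ito et al. [9] gave the users weights and asked how hard it is to decide whether the firms can settle on stable choices. They suggested that the weights may strongly affect the answer. We confirm this on interval graphs and measure the effect.

The game $(k,G,w)$ has $k$ players, a graph $G=(V,E)$ and weights $w:V\to\mathbb Z$. At time one, each player chooses a vertex, its *seed*. A vertex chosen by exactly one player is *dominated* by that player, and a vertex chosen by several becomes *neutral*. At each later time, consider a vertex that is neither dominated nor neutral. If exactly one player dominates a neighbor of it, that player dominates it. If several players do, it becomes neutral. The game ends when nothing changes.

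The *utility* of a player is the total weight of the vertices it dominates. A strategy profile is a *(pure) Nash equilibrium* if no player can increase its utility by changing its own seed. COMPETITIVE DIFFUSION asks whether a given game has a Nash equilibrium. The problem is in NP [9]. The graph is *unweighted* if all weights are one.

We write $[k]=\{1,\dots,k\}$, $N[\cdot]$ for closed neighborhoods, and $d$ for distance. For $T\subseteq V$ and $v\notin T$, let $D(v,T)$ be the set dominated by a player at $v$ when each vertex of $T$ holds one other player. We use three facts.

- **(F1)** $D(v,T)$ induces a connected subgraph, contains $N[v]\setminus N[T]$, and contains no vertex of $N[T]$ other than $v$.
- **(F2)** If $d(u,v)<d(u,T)$, then $u\in D(v,T)$.
- **(F3)** Two unchosen vertices with the same neighbors, apart from each other, have the same outcome.

Fact (F1) is immediate from the rules, (F2) is Observation 1 of [4], and (F3) holds by symmetry.

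Etesami and Başar [7] proved NP-hardness on general graphs. Ito et al. [9] proved W[1]-hardness in the number of players and, by reductions from PARTITION, NP-hardness on weighted series-parallel graphs and forests. For arbitrary integer weights, they gave a pseudo-polynomial-time algorithm for forests of paths and a polynomial-time algorithm for chain, cochain and threshold graphs. Equilibria on paths and cycles are studied further in [4, 6, 10]. Fukuzono et al. [8] showed that *two* players always have an equilibrium on an unweighted interval graph. For an arbitrary number of players on interval graphs, we know of no earlier polynomial-time algorithm or hardness result.

An *interval graph* is the intersection graph of closed intervals on a line. Forests of paths, cochain graphs and threshold graphs are all interval graphs, so one may hope for a common extension of the algorithms of [9]. We obtain two negative results for interval graphs:

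1. With weights in $[C]$, the problem is W[$t$]-hard in $C$ for every $t$, and has no $f(C)\,n^{o(C)}$-time algorithm under the Exponential Time Hypothesis (ETH).
2. With weights in $\{-1,+1\}$, the problem is NP-complete.

On the positive side, we solve the problem on interval graphs with nonnegative weights in $n^{O(\rho)}$ steps, where $\rho$ is the ratio of the largest weight to the smallest positive weight, rounded up. Thus the unweighted problem is in P. For weights in $[C]$, the optimal exponent is $\Theta(C)$ under ETH.

The largest weight enters the exponent for the following reason. With nonnegative weights, a player deep inside a long unchosen interval can move to that interval and lose only its old seed. Hence, in an equilibrium, an interval passes over only $O(C)$ gaps between seeds that contain anything of value. This limits what an algorithm must remember. The lower bound shows that the positions of these gaps can store $\Omega(C)$ numbers.

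Section 2 contains the hardness results and Section 3 the algorithm. Three proofs are deferred to the appendix.

## 2 Complexity of COMPETITIVE DIFFUSION on Interval Graphs

In this section, we prove the following two theorems by a single construction.

**Theorem 1.** *On interval graphs with $n$ vertices and weights in $[C]$, COMPETITIVE DIFFUSION is W[$t$]-hard for every $t$ when parameterized by $C$. Unless ETH fails, it cannot be solved in $f(C)\,n^{o(C)}$ time for any computable $f$.*

**Theorem 2.** *COMPETITIVE DIFFUSION is NP-complete on interval graphs with weights in $\{-1,+1\}$.*

### 2.1 Nondecreasing Counters

We reduce from a variant of a problem of Bodlaender et al. [2]. An instance of COUNTERS consists of integers $q\ge1$ and $m\ge2$ in unary, and sets $X_1,\dots,X_\nu\subseteq[q]\times[m]$. A *run* gives each counter $c\in[q]$ a value $x_{h,c}\in[m]$ in each round $h\in[\nu]$ so that

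- $x_{h,c}\le x_{h+1,c}$ for all $c$ and all $h<\nu$; and
- for each $h$, at most one $c$ satisfies $(c,x_{h,c})\in X_h$.

The question is whether a run exists.

**Lemma 1.** *COUNTERS is NP-hard, and is W[$t$]-hard in $q$ for every $t$. Unless ETH fails, instances of size $N$ cannot be solved in $f(q)N^{o(q)}$ time.*

*Proof.* Deciding whether a graph on $[m]$ has an independent set of size $q\ge2$ is NP-hard, and has no $f(q)m^{o(q)}$-time algorithm under ETH [5]. By adding a universal vertex, we may assume that no vertex is isolated. List the sets $[q]\times e$ for all edges $e$, and repeat this list $qm$ times. (This use of repetition follows [11].)

An independent set of size $q$ gives a constant run. Conversely, a run changes at most $q(m-1)$ times, so it is constant on some copy of the list. There, each edge contains the value of at most one counter. Hence the $q$ values are distinct and pairwise nonadjacent.

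For W[$t$]-hardness we use the problem ACCEPTING NNCCM. It has nondecreasing counters with a range given in unary, and a sequence of checks $(c_1,c_2,y_1,y_2)$. A check fails if counters $c_1,c_2$ currently have values $y_1,y_2$. Deciding whether all checks can be passed is XNLP-complete in the number of counters, and hence W[$t$]-hard for every $t$ [2].

A check with $c_1\ne c_2$ is expressed by the set $\{(c_1,y_1),(c_2,y_2)\}$. A check with $c_1=c_2$ is either vacuous or expressed by $\{(c_1,y_1)\}\cup(\{c_0\}\times[m])$, where $c_0$ is one additional counter. ∎

### 2.2 Positive Weights and Signed Weights

The construction has three parameters. We take
$$(g,\omega,\pi)=(5q+5,\ 1,\ 0)\ \text{ for Theorem 1},\qquad (g,\omega,\pi)=(-1,\ -1,\ 5q+4)\ \text{ for Theorem 2}.$$
In both cases,
$$g+\pi-\omega=5q+4. \tag{1}$$

**[Construction of $G$ and $w$]**

The graph $G$ is the disjoint union of three graphs $A$, $P$ and $B$. Every weight not specified below is one. The integer $M$ is fixed at the end.

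The graph $A$ consists of a path $a_1a_2a_3$ and two cliques $Y_1,Y_3$ of $M$ vertices each, where $a_1$ is joined to all of $Y_1$ and $a_3$ to all of $Y_3$. It is a variant of the two-player component in the reductions of [9]. The graph $P$ is a path of $M$ vertices. Both are interval graphs.

We define $B$ by its intervals. Consider the word
$$\bigl(\ \mathsf R\ (\mathsf L\,\mathsf F^{m-1}\,\mathsf R)^q\ \mathsf L\ \bigr)^{\nu}.$$
Its letters are *stations*, numbered $1,\dots,\kappa$. The $h$-th outer factor is *round* $h$, and the $c$-th factor $\mathsf L\mathsf F^{m-1}\mathsf R$ in it is *block* $(h,c)$. Stations of type $\mathsf L$ or $\mathsf R$ are *guards*. The graph $B$ has five kinds of vertices.

- **Treasures.** Station $j$ has a *treasure* $Q_j$ of $2M$ distinct single points in $[4j,4j+\frac12]$.
- **Tokens.** For $a\in[m]$, let $j,j+1$ be the $a$-th pair of consecutive stations in block $(h,c)$. *Token* $(h,c,a)$ consists of copies of the point $4j+2$. Its *size*, the number of copies, is $7$ if $(c,a)\in X_h$ and $5$ otherwise.
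- **Penalties.** If $j$ is the last station of a round, there is a *penalty* at $4j+2$. It consists of $\pi$ copies of this point, each of weight $-1$.
- **Arms.** Station $j$ has a *left arm* $[4j-3,4j+1]$ unless its type is $\mathsf R$, and a *right arm* $[4j-1,4j+3]$ unless its type is $\mathsf L$. The arm of a guard contains no token and has weight $g$. Every other arm contains exactly one token, and its weight is $g+7$ minus the size of that token.
- **Windows.** If round $h$ consists of stations $j,\dots,j'$, its *round window* is $[4j,4j'+2]$, of weight $\omega+2$. For $h<\nu$, $c\in[q]$ and $2\le a\le m$, a *sliding window* of weight $\omega$ extends from token $(h,c,a)$ to token $(h+1,c,a-1)$.

Each arm contains the treasure of its station, meets no other treasure and no penalty, and meets every arm of one neighboring station. Each window contains exactly one penalty and the treasures of at least two guards. A window contains every treasure that it meets.

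Let $Z$ be the sum of the absolute weights of the vertices of $B$ outside the treasures. We set
$$k=\kappa+2,\qquad M=2k(Z+5).$$
The construction takes polynomial time. The weights lie in $[5q+7]$ for Theorem 1 and in $\{-1,+1\}$ for Theorem 2. By Lemma 1, both theorems follow once we show that a run exists if and only if $(k,G,w)$ has a Nash equilibrium.

Call a strategy profile *standard* if it satisfies the following conditions:

- **(A.1)** For every station, exactly one player chooses an arm of that station.
- **(A.2)** The other two players choose vertices of $A$.

In a standard profile, a *hole* is a token contained in no chosen arm. Let $H(W)$ be the total size of the holes in a window $W$.

**Lemma 2.** *In a standard profile, let $p$ be the player on an arm $e$ of station $j$. Let $\tau$ be the size of the token contained in $e$ and in no other chosen arm, with $\tau=0$ if there is none.*

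1. *The utility of $p$ is $2M+w(e)+\tau$.*
2. *If $p$ moves to a window $W$ containing $Q_j$, it obtains $2M+w(W)+H(W)-\pi+\tau'$, where $\tau'\in\{0,\tau\}$.*
3. *If $p$ moves to a vertex of $B$ with no neighbor in $Q_j$, it obtains at most $Z+1$. So does a player who moves from $A$ to $B$.*

*Proof.* Fix a player, and let $T$ be the set of the other players' seeds in $B$. Every arm and every window meets at least two chosen arms, possibly including itself, and so lies in $N[T]$. The remaining vertices of $B$ are points, and two points are adjacent only if they coincide. Thus (F1) gives
$$D(v,T)=\{v\}\cup(N[v]\setminus N[T])$$
for every vertex $v\notin T$ of $B$. The vertices of $B$ outside $N[T]$ are the holes, the penalties, and, if the player has a station, its treasure and the token that it alone covers. All three statements follow. ∎

We first show that a run gives an equilibrium.

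**Lemma 3.** *If a run exists, then $(k,G,w)$ has a Nash equilibrium.*

*Proof.* We define a standard profile from the run.

**The strategy profile.** Two players choose $a_1$ and $a_2$. The player of each guard chooses its only arm. In block $(h,c)$, the player of the $a$-th station of type $\mathsf F$ chooses the left arm if $a<x_{h,c}$, and the right arm otherwise.

The only hole of block $(h,c)$ is token $(h,c,x_{h,c})$, and no token is covered twice. By Lemma 2, the players of guards obtain $2M+g$ and the other players in $B$ obtain $2M+g+7$. The players at $a_1$ and $a_2$ obtain $M+1$ and $M+2$. So every utility is at least $M+1$.

Each round has $q$ holes, at most one of size $7$. Hence $H(W)\le5q+2$ for a round window. The sliding window from $(h,c,a)$ to $(h+1,c,a-1)$ contains all tokens of $q-1$ blocks, and some tokens of blocks $(h,c)$ and $(h+1,c)$. It cannot contain the holes of both of these two blocks, since $x_{h,c}\le x_{h+1,c}$. So it contains at most $q$ holes, at most two of size $7$, and $H(W)\le5q+4$. By Eq. (1), every window satisfies
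$$w(W)+H(W)-\pi\le g. \tag{2}$$

A move to another player's seed gives zero. We check the remaining moves.

(i) *Moves into $P$ or $A$.* A move into $P$ gives $M$. By (F1), a move into $A$ gives at most the size of a component of $A$ minus the other players' seeds. This is at most $M+2$ for the player at $a_2$, and at most $M+1$ for everyone else.

(ii) *Moves into $B$.* Since $Z+1\le M$, Lemma 2(3) leaves two cases. A player of type $\mathsf F$ who changes arms obtains at most $2M+g+7$ by Lemma 2(1). A player who moves from an arm $e$ to a window containing its treasure obtains at most $2M+g+\tau$, by Lemma 2(2) and Eq. (2). This is no improvement, since $w(e)\ge g$. ∎

We now prove the converse.

**Lemma 4.** *If $(k,G,w)$ has a Nash equilibrium, then a run exists.*

*Proof.* We use the following proposition, which is proved in Appendix A.

**Proposition 1.** *Every Nash equilibrium of $(k,G,w)$ is standard.*

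Each window $W$ contains the treasure of a guard. The player of that guard has $\tau=0$ and does not gain by moving to $W$. So Lemma 2 gives Eq. (2). That is, $H(W)\le5q+2$ for round windows and $H(W)\le5q+4$ for sliding windows.

Block $(h,c)$ has $m$ tokens, and the chosen arms cover at most $m-1$ of them. Choose $x_{h,c}$ so that token $(h,c,x_{h,c})$ is a hole.

If two counters $c$ satisfied $(c,x_{h,c})\in X_h$, the window of round $h$ would have $H(W)\ge5q+4$. If $x_{h,c}>x_{h+1,c}$, the sliding window starting at token $(h,c,x_{h,c})$ would contain at least $q+1$ holes, so $H(W)\ge5q+5$. Both are impossible, so the values form a run. ∎

## 3 Algorithm for Interval Graphs with Nonnegative Weights

In this section, we show that the lower bound of Theorem 1 is tight. Let $w_{\max}$ be the largest weight, $w_{\min}$ the smallest positive weight, and $\rho=\lceil w_{\max}/w_{\min}\rceil$. (If all weights are zero, every profile is an equilibrium.)

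**Theorem 3.** *Let $G$ be an interval graph with $n$ vertices and nonnegative weights. For any number of players, we can decide whether a Nash equilibrium exists, and find one if so, in $n^{O(\rho)}$ steps, counting an arithmetic operation on weights as one step.*

**Corollary 1.** *On interval graphs, COMPETITIVE DIFFUSION is solvable in $n^{O(C)}$ time for weights in $\{0,\dots,C\}$, and in polynomial time in the unweighted case.*

We make no attempt to optimize the constant in the exponent.

**Idea and definitions.**

Like the path algorithm of [9], our algorithm places seeds from left to right and handles distant moves through a common bound on the utilities. The new difficulty is that one interval may pass over arbitrarily many seeds. Lemma 6 controls the gaps under a long unchosen interval, and Lemma 7 handles long seeds.

Call a vertex *positive* if its weight is positive. Suppose that $k$ is at least the number of positive vertices. Then any profile choosing all positive vertices is an equilibrium. Indeed, a moving player can dominate no positive vertex except its old seed, and that only if it was alone there.

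We therefore assume that $k$ is smaller. Some positive vertex is then always unchosen, so in an equilibrium all utilities are positive and all seeds are distinct.

Compute an interval representation [3] with distinct endpoints, and identify each vertex $v$ with its interval $[\ell(v),r(v)]$. Let $S=\{s_1,\dots,s_k\}$ be a set of seeds, ordered by left endpoint. Put $\ell(s_0)=-\infty$ and $\ell(s_{k+1})=+\infty$. For $0\le j\le k$, *segment* $j$ is
$$V_j=\{u\in V:\ \ell(s_j)<\ell(u)\le\ell(s_{j+1})\}.$$
Its *record* $K_j$ lists the index $j$, the seeds $s_j,\dots,s_{j+3}$, and the three seeds among $s_1,\dots,s_j$ with the largest right endpoints. Seeds that do not exist are omitted.

Below, $s$ is a seed or the symbol $\emptyset$, with $S-\emptyset=S$. Define the possibly empty open interval
$$J_j^s=\bigl(\max\{r(s_i):i\le j,\ s_i\ne s\},\ \min\{\ell(s_i):i>j,\ s_i\ne s\}\bigr),$$
where $i$ ranges over $[k]$, and an empty maximum or minimum is $-\infty$ or $+\infty$, respectively. If nonempty, $J_j^s$ is a component of the line minus the intervals of $S-s$. A vertex of $V_j$ lies outside $N[S-s]$ exactly when it is contained in $J_j^s$.

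A nonempty $J_j:=J_j^\emptyset$ is a *gap*. Any two gaps have a seed between them. For a gap, $J_j^s=J_j$ unless $s$ *borders* $J_j$, that is, shares an endpoint with it.

A vertex $u$ is *free* if $N[u]\cap S=\emptyset$, and *private to $s$* if $N[u]\cap S=\{s\}$. Segment $j$, and its gap $J_j$, are *valuable* if $V_j$ contains a positive free vertex. Segment $j$ *belongs to $s$* if it contains a positive vertex private to $s$.

For $v\notin S-s$, put
$$\varphi_j(v,s)=w\bigl((D(v,S-s)-v)\cap V_j\bigr),\qquad \gamma(v,s)=w(v)+\sum_{j=0}^k\varphi_j(v,s).$$
Then $S$ is an equilibrium if and only if $\gamma(v,s)\le\gamma(s,s)$ for all $s\in S$ and $v\notin S$. By (F1), $\varphi_j(v,s)=0$ unless segment $j$ is valuable or belongs to $s$. The following lemma is proved in Appendix B.

**Lemma 5.**

1. *$\varphi_j(v,s)=0$ unless $v$ meets $J_j^s$.*
2. *$\varphi_j(v,s)$ can be computed in polynomial time from $v$, $s$ and $K_j$. If $v\notin S$ and $s\notin K_j$, it equals $\varphi_j(v,\emptyset)$.*
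3. *$K_j$ determines which vertices of $V_j$ are free, and which are private to which seed.*

Call $S$ *sparse* if every vertex meets at most $\rho+4$ valuable gaps.

**Lemma 6.** *Every Nash equilibrium is sparse.*

*Proof.* Let $\Gamma_1,\dots,\Gamma_h$ be the valuable gaps that $v$ meets, from left to right, with $h\ge5$. Then $v\notin S$. Take a seed $s$ between $\Gamma_2$ and $\Gamma_3$. The interval $v$ contains $s$ and $\Gamma_2,\dots,\Gamma_{h-1}$.

Let $u\ne s$ be a positive vertex of $D(s,S-s)$. It is private to $s$ or free. In the first case it meets $s$, and hence meets $v$. In the second case it lies in a valuable gap $J_j$, and $s$ meets $J_j^s$ by Lemma 5(1). So $s$ borders $J_j$, which is therefore $\Gamma_2$ or $\Gamma_3$. Again $u$ meets $v$.

By (F1), every such $u$ lies in $D(v,S-s)$. So does a positive free vertex from each of $\Gamma_4,\dots,\Gamma_{h-1}$, and none of these lies in $D(s,S-s)$. Hence
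$$0\ge\gamma(v,s)-\gamma(s,s)\ge(h-4)\,w_{\min}-w(s),$$
and $h\le\rho+4$. ∎

Many segments may still belong to a single seed. Put $\beta=9\rho+1$. Among the segments belonging to $s$, all but the first $\beta$ and the last $\beta$ are *hidden for $s$*. Define
$$\gamma'(v,s)=w(v)+\sum_{j\text{ not hidden for }s}\varphi_j(v,s).$$
The next lemma, proved in Appendix C, allows us to ignore hidden segments.

**Lemma 7.** *No hidden segment is valuable. The set $S$ is a Nash equilibrium if and only if $\gamma'(v,s)\le\gamma'(s,s)$ for all $s\in S$ and $v\notin S$.*

Let $\lambda_j$ be the seed with the largest right endpoint among $s_1,\dots,s_j$. We shall use the following observation:
$$\text{if segment }j\text{ belongs to }s_i,\text{ then }j=i-1,\text{ or }j\ge i\text{ and }\lambda_j=s_i. \tag{3}$$
To see this, let $u\in V_j$ meet $s_i$. If $j\le i-2$, then $u$ also meets $s_{i-1}$. If $j\ge i$, then $u$ also meets $\lambda_j$.

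For $0\le i\le k$, the *state* $\sigma_i$ consists of $K_{i-1}$ (if $i\ge1$), $K_i$, and three lists of records:

- $\mathcal B_i$, for the last $\beta$ valuable segments with index less than $i$;
- $\mathcal F_i$, for the first $\beta$ valuable segments with index at least $i$;
- $\mathcal L_i$, for the first $\beta$ and last $\beta$ of the segments $j\ge i$ that belong to $\lambda_i$. This list is empty for $i=0$.

A list is shorter if there are not enough such segments.

Let $R(s)$ consist of the non-hidden segments belonging to $s$, together with the valuable segments $j$ such that $s\in K_j$. A vertex $v\ne s$ is *near $s$* if it meets $J_j^s$ for some $j\in R(s)$. Such a vertex is not a seed.

**Lemma 8.**

1. *$\sigma_i$ determines $R(s_i)$ with its records, and hence the vertices near $s_i$.*
2. *If $v\notin S$ is not near $s$, then $\gamma'(v,s)=\gamma(v,\emptyset)$.*
3. *$\gamma'(v,s_i)$ can be computed from $\sigma_i$ and the records of the valuable gaps that $v$ meets. In particular, $\sigma_i$ determines $\gamma'(s_i,s_i)$.*
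4. *$S$ is sparse if and only if, for every $i$, no vertex of $V_i$ meets $\rho+5$ gaps listed in $\mathcal F_i$.*
5. *If $S$ is sparse, and $v$ lies in $V_i$ or is near $s_i$, then $\sigma_i$ lists every valuable gap that $v$ meets.*

*Proof.* (1) By (3), the non-hidden segments belonging to $s_i$ can be read from $K_{i-1}$, $K_i$ and $\mathcal L_i$. Now let segment $j$ be valuable with $s_i\in K_j$. If $j<i$, then $j\ge i-3$. If $j\ge i$, each valuable segment $j'$ with $i\le j'<j$ supplies a seed $s_{j'+1}\in\{s_1,\dots,s_j\}$ entirely to the right of $s_i$. So there are at most two such $j'$. In both cases, $J_j$ is one of the three nearest valuable gaps on its side of $s_i$, and is listed in $\mathcal B_i$ or $\mathcal F_i$.

(2) If $j\in R(s)$, then $v$ misses $J_j^s\supseteq J_j$, so segment $j$ contributes to neither side. If $j\notin R(s)$ is valuable, then it is not hidden and $s\notin K_j$, so it contributes equally by Lemma 5(2). Any other segment is not valuable, and is hidden or does not belong to $s$. It contributes to neither side.

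(3) A non-hidden segment $j\notin R(s_i)$ with $\varphi_j(v,s_i)>0$ is valuable and has $s_i\notin K_j$. Thus $J_j^{s_i}=J_j$, and $v$ meets this gap. Now apply Lemma 5(2). The seed $s_i$ meets no gap.

(4) A vertex of $V_i$ that meets a gap is not a seed, so it starts strictly between $\ell(s_i)$ and $\ell(s_{i+1})$. The valuable gaps it meets therefore form an initial part of the sequence of valuable gaps with index at least $i$. The claim follows since $\beta\ge\rho+5$.

(5) For $v\in V_i$, use the argument for (4). Let $v$ be near $s=s_i$, meeting $J_j^s$ with $j\in R(s)$. Let $\Gamma_1,\Gamma_2,\dots$ be the valuable gaps to the right of $s$.

The interval $J_j^s$ meets $s$, or contains one of the three nearest valuable gaps on one side of $s$. If $\Gamma_4$ exists, a seed other than $s$ lies between $\Gamma_3$ and $\Gamma_4$, so $J_j^s$ lies to the left of $\Gamma_4$. Hence, if $v$ meets $\Gamma_a$ with $a\ge4$, it meets all of $\Gamma_4,\dots,\Gamma_a$. Sparsity gives $a\le\rho+7\le\beta$. The same argument applies on the left. ∎

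**Algorithm.**

A state contains $O(\rho)$ vertices and indices, so there are $n^{O(\rho)}$ candidate states. Whether candidates $\sigma_0,\dots,\sigma_k$ are the states of an actual set $S$ can be checked on consecutive pairs, as follows.

- The seeds and records shared by $\sigma_i$ and $\sigma_{i+1}$ agree, and the left endpoints of the seeds increase.
- The three seeds with the largest right endpoints among $s_1,\dots,s_{i+1}$ are obtained from the corresponding three in $K_i$ and from $s_{i+1}$.
- $\mathcal B_{i+1}$ is obtained from $\mathcal B_i$ and $K_i$. Likewise, $\mathcal F_i$ is obtained from $K_i$ and $\mathcal F_{i+1}$.
- For $i\ge1$, $\mathcal L_i$ is obtained from $K_i$ and $\mathcal L_{i+1}$ if $\lambda_{i+1}=\lambda_i$, and from $K_i$ alone otherwise. This is justified by (3).

Each list update adds $K_i$ if segment $i$ qualifies, which Lemma 5(3) decides, and then trims the list. At the two ends, $\sigma_0$ has no earlier seeds and empty lists $\mathcal B_0,\mathcal L_0$, while $\mathcal F_k$ and $\mathcal L_k$ are obtained from $K_k$ alone. Induction from the left shows that the records and the lists $\mathcal B_i$ are correct. Induction from the right does the same for $\mathcal F_i$ and $\mathcal L_i$.

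We try every index $i^*\in[k]$ and every candidate $\sigma^*$ for $\sigma_{i^*}$. Let $s^*=s_{i^*}$ and $\theta=\gamma'(s^*,s^*)$. We keep only the candidates $\sigma_i$ that pass the following tests.

- **(T.1)** No vertex of $V_i$ meets $\rho+5$ gaps listed in $\mathcal F_i$.
- **(T.2)** $\gamma'(v,s^*)\le\theta$ for every $v\in V_i$ other than $s_{i+1}$.
- **(T.3)** If $i\ge1$, then $\gamma'(s_i,s_i)\ge\theta$, and $\gamma'(v,s_i)\le\gamma'(s_i,s_i)$ for every $v$ near $s_i$ or near $s^*$.

The values are computed from $\sigma_i$ and $\sigma^*$ as in Lemma 8, and are correct whenever these are states of a sparse set. We then look for a consistent sequence of surviving candidates with $\sigma_{i^*}=\sigma^*$. This is a path search in a layered graph, so the whole algorithm takes $n^{O(\rho)}$ steps.

Suppose that $S$ is an equilibrium, and let $s^*$ minimize $\gamma'(s,s)$ over $s\in S$. By Lemmas 6 and 7, the states of $S$ pass all tests.

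Conversely, suppose that a sequence is found, and let $S$ be its set of seeds. By (T.1) and Lemma 8(4), $S$ is sparse, so all values were computed correctly. Let $s\in S$ and $v\notin S$. If $v$ is near $s$ or $s^*$, then (T.3) gives $\gamma'(v,s)\le\gamma'(s,s)$. Otherwise, Lemma 8(2), (T.2) and (T.3) give
$$\gamma'(v,s)=\gamma(v,\emptyset)=\gamma'(v,s^*)\le\theta\le\gamma'(s,s).$$
By Lemma 7, $S$ is an equilibrium. This proves Theorem 3. ∎

## References

1. N. Alon, M. Feldman, A. D. Procaccia, M. Tennenholtz. A note on competitive diffusion through social networks. *Inf. Process. Lett.* 110 (2010) 221–225.
2. H. L. Bodlaender, C. Groenland, J. Nederlof, C. M. F. Swennenhuis. Parameterized problems complete for nondeterministic FPT time and logarithmic space. FOCS 2021; arXiv:2105.14882.
3. K. S. Booth, G. S. Lueker. Testing for the consecutive ones property, interval graphs, and graph planarity using PQ-tree algorithms. *J. Comput. Syst. Sci.* 13 (1976) 335–379.
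4. L. Bulteau, V. Froese, N. Talmon. Multi-player diffusion games on graph classes. TAMC 2015; arXiv:1412.2544.
5. J. Chen, X. Huang, I. A. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.* 72 (2006) 1346–1367.
6. H. Enomoto, M. Hachimori, S. Nakamura, M. Shigeno, Y. Tanaka, M. Tsugami. Pure-strategy Nash equilibria on competitive diffusion games. *Discrete Appl. Math.* 244 (2018) 1–19.
7. S. R. Etesami, T. Başar. Complexity of equilibrium in diffusion games on social networks. ACC 2014; arXiv:1403.3881.
8. N. Fukuzono, T. Hanaka, H. Kiya, H. Ono. The existence of a pure Nash equilibrium in the two-player competitive diffusion game on graphs having chordality. *Discrete Appl. Math.* (2022).
9. T. Ito, Y. Otachi, T. Saitoh, H. Satoh, A. Suzuki, K. Uchizawa, R. Uehara, K. Yamanaka, X. Zhou. Computational complexity of competitive diffusion on (un)weighted graphs. arXiv:1412.3334.
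10. T. Li, M. Shigeno. Nash equilibria for information diffusion games on weighted cycles and paths. *J. Oper. Res. Soc. Japan* 64 (2021) 1–11.
11. D. Lokshtanov, D. Marx, S. Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. SODA 2011.

## A Proof of Proposition 1

Fix a Nash equilibrium of $(k,G,w)$. We establish four claims.

**Claim 1.** *Every utility is at least $Z+5$. In particular, the seeds are distinct.*

*Proof.* Fix a player. Deleting the other players' seeds from $P$ leaves at most $k$ subpaths, with at least $M-k+1$ vertices in total. One of them has at least $2(Z+5)$ vertices. By moving to one of its ends, the player dominates at least half of it. ∎

**Claim 2.** *At most two players choose vertices of $A$, and none chooses a vertex of $P$.*

*Proof.* By (F3), the unchosen vertices of $Y_1$ have a common outcome, and so do those of $Y_3$. If $A$ had three or more players, one of them would dominate no unchosen vertex of $Y_1\cup Y_3$. Its utility would be at most $4$, contrary to Claim 1.

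Call $Y_1\cup\{a_1\}$ and $Y_3\cup\{a_3\}$ the *sides* of $A$. Suppose that each side contains a seed. Then each contains exactly one, and $a_2$ is unchosen. As $A$ has $2M+3$ vertices, one of the two players obtains at most $M+1$. By (F2), it would dominate $a_2$ and its whole side after moving to $a_2$, and obtain $M+2$. This is a contradiction.

So some side contains no seed. A player in $P$ obtains at most $M$, and would obtain at least $M+1$ by moving to the vertex $a_1$ or $a_3$ of that side. ∎

Every treasure has unchosen vertices, since $2M>k$. By (F3), they have a common outcome. A player *owns* the treasure if it dominates them.

**Claim 3.** *Exactly $\kappa$ players choose vertices of $B$, and each owns exactly one treasure. No window is chosen.*

*Proof.* By Claim 2, at least $\kappa$ players are in $B$. A player in $B$ who owns no treasure obtains at most $Z+1$, contrary to Claim 1. There are only $\kappa$ treasures, which gives the first statement. In particular, every treasure has an owner.

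A chosen window contains at least two treasures. By (F1), only the player on that window could own them, which is impossible. ∎

**Claim 4.** *Every station has a chosen arm.*

*Proof.* Suppose that station $j$ has none. Then no seed has a neighbor in $Q_j$. Let $j'$ be another station of the same round, and let $p$ own $Q_{j'}$. By (F1), no other player's seed has a neighbor in $Q_{j'}$.

By moving to the round window, $p$ dominates at least $4M-k$ vertices of $Q_j\cup Q_{j'}$, and obtains at least $4M-k-Z$. Its present utility is at most $2M+Z+1$. Since $2M>k+2Z+1$, the move is an improvement. ∎

Claims 2–4 give (A.1) and (A.2).

## B Proof of Lemma 5

(1) Let $u\in V_j\cap D(v,S-s)$ with $u\ne v$. By (F1), there is a path from $u$ to $v$ whose vertices other than $v$ avoid all intervals of $S-s$. These vertices all lie in $J_j^s$, so $v$ meets $J_j^s$.

(2) Let $T=S-s$, and let $T'$ be the set of seeds in $K_j$ other than $s$. Among the seeds of $T$ with index at most $j$, the set $T'$ contains the two with the largest right endpoints. Among those with larger index, it contains the two with the smallest left endpoints. If a side has fewer than two seeds, $T'$ contains all of them.

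We show that $D(v,T)$ and $D(v,T')$ agree on $V_j$, which proves both assertions. Put $J=J_j^s$. A vertex of $V_j-v$ not contained in $J$ lies in $N[T']$, and so lies in neither set.

Let $F$ be the set of all vertices contained in $J$, and let $x\notin F$ have a neighbor in $F$. Then $x$ meets $J$ and contains an endpoint of $J$. So $x\notin T$, and $x$ has a neighbor in $T'$. If $x$ meets a seed of $T\setminus T'$, then it also meets the two specified seeds of $T'$ on the same side.

Thus, unless $x=v$, either $x$ has the same adjacent seeds in both games or it has at least two in both. In every case, $x$ is settled by time two, at the same time and with the same outcome in both games. By induction on time, the two games coincide on $F$.

(3) If a vertex of $V_j$ meets a seed outside $K_j$, then it meets three seeds of $K_j$ on the same side. So it is neither free nor private, and $K_j$ shows this. Otherwise, $K_j$ contains all the seeds that it meets. ∎

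## C Proof of Lemma 7

We first bound the weight that a move can collect from free vertices.

**Claim 5.** *Let $S$ be a Nash equilibrium with minimum utility $\mu$. For every gap $J$ and every component $G_0$ of $G$, the vertices of $G_0$ contained in $J$ have total weight at most $2\mu$.*

*Proof.* Let $\hat s$ be a seed with utility $\mu$. Then $w(D(x,S-\hat s))\le\mu$ for every $x\notin S$. If $G_0$ contains no seed, this gives $w(G_0)\le\mu$. So assume that $G_0$ contains a seed.

Let $x$ reach farthest to the right among the vertices containing the left endpoint of $J$. Let $y$ reach farthest to the left among those containing the right endpoint. Omit $x$ or $y$ if that endpoint is infinite.

Let $u$ be a vertex of $G_0$ contained in $J$, and take a shortest path from $u$ to $S$. Let $x'$ be its first vertex not contained in $J$, and let $z$ precede $x'$. Then $x'$ meets $J$, so it is not a seed. It contains an endpoint of $J$, say the left one. By the choice of $x$, the vertex $x$ also meets $z$. Hence $x\notin S$ and
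$$d(u,x)\le d(u,x')<d(u,S).$$
By (F2), $u\in D(x,S-\hat s)$. In the symmetric case, $y\notin S$ and $u\in D(y,S-\hat s)$. So the vertices in question are covered by at most two sets of weight at most $\mu$. ∎

**Claim 6.** *In the same setting, let $s\in S$ and $v\notin S$. Then $v$ and the free vertices of $D(v,S-s)$ have total weight at most $9\mu$.*

*Proof.* The vertex $v$ and the free vertices meeting it lie in $D(v,S-\hat s)$, and so weigh at most $\mu$.

Any other positive free vertex of $D(v,S-s)$ lies in the component of $v$, and in a gap $J_j$ not contained in $v$. By Lemma 5(1), $v$ meets $J_j^s$. So either $s$ borders $J_j$, or $J_j$ contains an endpoint of $v$. There are at most four such gaps, and Claim 5 applies to each. ∎

We now prove the lemma. Let $S$ be any set of $k$ seeds, and fix $s=s_i$. If no segment is hidden for $s$, then $\gamma'(\cdot,s)=\gamma(\cdot,s)$ and there is nothing to show for $s$. Otherwise, let $j_1<\dots<j_h$ be the segments belonging to $s$, where $h>2\beta$. By (3), $j_2\ge i$.

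Take a vertex $u\in V_{j_h}$ private to $s$. For $i\le j<j_h$, we have
$$\ell(s)<\ell(s_{j+1})<\ell(u)\le r(s).$$
Hence every vertex of $V_j$ starts strictly inside $s$, and so is neither free nor equal to $s$. In particular, no hidden segment is valuable. Moreover, $s_{i+1}$ does not meet $u$, so it ends before $\ell(u)$ and is contained in $s$.

**Sufficiency.** In a hidden segment $j$, only vertices private to $s$ can contribute to $\varphi_j(v,s)$, and all of them contribute to $\varphi_j(s,s)$. Thus $\varphi_j(v,s)\le\varphi_j(s,s)$, and
$$\gamma(v,s)-\gamma(s,s)\le\gamma'(v,s)-\gamma'(s,s). \tag{4}$$
So the inequalities for $\gamma'$ imply that $S$ is an equilibrium.

**Necessity.** Let $S$ be an equilibrium with minimum utility $\mu$, and let $v\notin S$. Since $s_{i+1}$ is contained in $s$, its player dominates only its own seed, by (F1). Therefore
$$\mu\le w_{\max}\le\rho\,w_{\min}.$$

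For $2\le a\le h$, put $I_a=J_{j_a}^s$. These intervals are nonempty, disjoint and ordered from left to right, because the seed $s_{j_a+1}\ne s$ separates $I_a$ from the later ones. There are two cases.

(i) *The vertex $v$ meets one of $I_2,\dots,I_\beta$ and one of $I_{h-\beta+1},\dots,I_h$.* Then $v$ contains $I_a$ for every hidden segment $j_a$. So every vertex private to $s$ in a hidden segment is a neighbor of $v$, and lies in $D(v,S-s)-v$. Hence Eq. (4) holds with equality, and $\gamma'(v,s)\le\gamma'(s,s)$.

(ii) *Otherwise.* By Lemma 5(1), $\varphi_j(v,s)=0$ for at least $\beta-1=9\rho$ non-hidden segments $j$ belonging to $s$. Let $\Pi$ be the total weight of the vertices private to $s$ in non-hidden segments. Then $\gamma'(s,s)\ge\Pi$, while Claim 6 gives
$$\gamma'(v,s)\le9\mu+\Pi-9\rho\,w_{\min}\le\Pi.$$

In both cases $\gamma'(v,s)\le\gamma'(s,s)$, as required. ∎
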